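\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Storage--Download Tradeoff of Private Function Retrieval from Linearly Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private function retrieval (PFR), a user downloads the values of a function of $M$ messages from $N$ non-colluding databases and hides the function from each of them. We ask how much coding can save when the storage code is any linear code and the one-round protocol is arbitrary. The answer depends on the functions. For polynomials of degree up to $g$, where $g\ge\min\{N,13\}$, we determine the optimal storage--download tradeoff for every $N$ as $M\to\infty$. No linear code improves on uncoded partial replication, and the retrieval rate vanishes at every fixed code rate $R_c>1/2$. For every family of vector-valued linear functions with a transitive symmetry group, we determine the optimal tradeoff for finite $M$ as $N\to\infty$. It is a water-filling law, attained by layers of jointly encoded polynomial codes. For $P<M$ arbitrary linear combinations the rate is at most $1-(1-P/M)R_c$, and jointly encoded $(N,K)$ MDS codes achieve this whenever $M$ divides $KP$. For $P=1$ this exceeds the capacity of separately encoded MDS storage.
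\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{CGKS} hides which message a user downloads. Private function retrieval (PFR) \cite{MM,SJ} hides which function of the messages the user evaluates. To avoid the cost of full replication, Obead and Kliewer \cite{OK} proposed to store each message with an $(N,K)$ MDS code of rate $R_c=K/N$. They retrieve any linear combination of $M$ messages at rate
\begin{equation}\label{eq:OK}
\frac{1-R_c}{1-R_c^M},
\end{equation}
which is the capacity for this form of storage \cite{BU,OLRK}. Schemes for polynomial functions on Reed--Solomon coded data appear in \cite{Karpuk,RK,OLRK}. All these works fix the form of the storage code in advance. They leave open the question that motivates coding: what is the smallest download that a given amount of storage allows for a given family of functions?

This question has mainly been studied for PIR. Attia, Kumar and Tandon \cite{AKT} solved it for uncoded storage. General bounds are given in \cite{GZT}, and the case of two databases and two messages is treated in \cite{TSC}. Sun and Tian \cite{ST} found that encoding the messages jointly can beat \eqref{eq:OK}. Recently Xu et al.\ \cite{XSLF} bounded the PIR rate by $1-(1-1/M)R_c$ for systematic MDS codes with $M\mid K$ and a prescribed storage pattern, and attained this bound for $N\le K+K/M$. These works do not treat functions of the messages.

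In this paper we optimize over all linear storage codes and all one-round protocols, linear or not. We find two opposite behaviors. For polynomials of degree up to $g\ge\min\{N,13\}$ in many messages, coding gives no gain. The optimal tradeoff is that of uncoded storage, and a positive rate requires as much storage as two full copies of the data. This holds for every $N$, including values far above $g$, where the coded schemes of \cite{Karpuk,RK,OLRK} have positive rate. For linear functions, coding gives more than \eqref{eq:OK}. We determine the many-database tradeoff of every symmetric family of linear functions, using one storage code that serves all functions of the family at once.

Several tools come from earlier work. The linear scheme separates desired symbols from interference by poles, as in cross subspace alignment \cite{JSJ}, with matrix polynomials in place of scalar ones. Its converse applies the Harder--Narasimhan filtration \cite{HN} to the information that an answer carries about the stored data. The converse for polynomials adapts the recursion of \cite{AKT} to coded storage, through an entropy version of the cube argument from multiparty communication complexity \cite{BNS}.

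\section{Problem Statement}
We write $[a:b]=\{a,\dots,b\}$ and $Z_{1:j}=(Z_1,\dots,Z_j)$. Entropies are in $q$-ary units.

\subsection{System Model}
The $M$ messages are the rows of a uniformly random matrix $W\in\F_q^{M\times L}$. We call its columns $W[1],\dots,W[L]$ \emph{records}. The user picks $\nu$ from a family $\cV$ of functions $\F_q^M\to\F_q^P$ and wants
\[
\widetilde W_\nu=\big(\nu(W[1]),\dots,\nu(W[L])\big).
\]
Database $n\in[1:N]$ stores an $\F_q$-linear function $Y_n$ of $W$, and $Y_{1:N}$ determines $W$. The code may mix messages and records freely, and the databases may have different sizes.

The user draws queries $Q=Q_{1:N}$ from finite alphabets, independently of $W$, according to a law that depends on $\nu$. Database $n$ returns an arbitrary function $A_n$ of $(Q_n,Y_n)$. \emph{Privacy} means that the law of each single $Q_n$ does not depend on $\nu$. \emph{Correctness} means that, for each $\nu$, the probability of a decoding error tends to zero as $L\to\infty$. With $A=A_{1:N}$, Fano's inequality then gives
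\begin{equation}\label{eq:fano}
H(\widetilde W_\nu\mid A,Q)=o(L).
\end{equation}
The storage and download costs are
\[
S=\frac1L\sum_{n}H(Y_n),\qquad D=\frac1L\sum_n H(A_n\mid Q_n).
\]
In our schemes the same costs are met by counting stored and transmitted symbols. The code rate is $R_c=M/S$ and the retrieval rate is $R=P/D$. For $S\ge M$, let $D_N(S)$ be the infimum of the limiting download cost over all sequences of private and correct schemes with $L\to\infty$ and limiting storage cost at most $S$.

\subsection{Layers of a Symmetric Family}
\begin{lemma}[cf.\ \cite{HN}]\label{lem:flag}
Let $f$ be a real function on the subspaces of a finite vector space $Y$. Assume that $f(0)=0$, that $0\le f(B')-f(B)\le\dim B'-\dim B$ whenever $B\subseteq B'$, and that
\[
f(B+B')+f(B\cap B')\ge f(B)+f(B')\quad\text{for all }B,B'.
\]
For $\theta\ge0$, the function $f(B)-\theta\dim B$ has a largest maximizer $B(\theta)$. It shrinks as $\theta$ grows, with $B(0)=Y$ and $B(\theta)=0$ for $\theta>1$.

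Let $1=\theta_1>\dots>\theta_e=0$ include all breakpoints of the maximum as a function of $\theta$. Put $B_j=B(\theta_j)$ and $B_0=0$. Then $B(\theta)=B_j$ on $(\theta_{j+1},\theta_j]$, and
\begin{equation}\label{eq:slope}
f(B_j)-f(C)\ge\theta_j(\dim B_j-\dim C)
\end{equation}
for every subspace $C$, with equality for $C=B_{j-1}$.
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be maximizers at $\theta\ge\theta'$. Then
\[
f(B+B')-f(B')\ge f(B)-f(B\cap B')\ge\theta'\big(\dim(B+B')-\dim B'\big),
\]
so $B+B'$ is a maximizer at $\theta'$. This gives existence and nesting. The maximum is convex and piecewise linear in $\theta$, with left derivative $-\dim B(\theta)$. Hence $B(\theta)$ is constant on the stated intervals. By continuity, both $B_{j-1}$ and $B_j$ are maximizers at $\theta_j$.
\end{proof}

Let $\cV$ consist of $P\times M$ matrices of rank $P$, where $1\le P<M$, and suppose that their row spaces $\Lambda_\nu$ span $\F_q^M$. We call $\cV$ \emph{symmetric} if some subgroup of $\mathrm{GL}_M(\F_q)$ permutes these row spaces transitively. We keep one matrix for each row space. Lemma~\ref{lem:flag} applies to
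\[
\phi(U)=\frac1{|\cV|}\sum_{\nu\in\cV}\dim(U\cap\Lambda_\nu).
\]
Let $0=X_0\subset\dots\subset X_r=\F_q^M$ be the distinct largest maximizers. The \emph{layers} of $\cV$ are the pairs
\[
M_i=\dim X_i-\dim X_{i-1},\qquad P_i=\phi(X_i)-\phi(X_{i-1}).
\]
The ratios $P_i/M_i$ are the breakpoints, so they decrease strictly. They are positive because the $\Lambda_\nu$ span. Also
\begin{equation}\label{eq:phi}
\max_U\{\phi(U)-\theta\dim U\}=\sum_i\max\{P_i-\theta M_i,0\}.
\end{equation}
The group preserves $\phi$ and hence each $X_i$. Therefore
\begin{equation}\label{eq:profile}
\dim(\Lambda_\nu\cap X_i)=P_1+\dots+P_i\quad\text{for every }\nu\in\cV.
\end{equation}

\section{Storage--Download Tradeoff of Coded PFR}
All three theorems concern linear storage codes and arbitrary one-round protocols.

\begin{theorem}\label{thm:poly}
Fix $q$, $N\ge2$, $g\ge\min\{N,13\}$ and a storage overhead $1\le\sigma\le N$. For each $M$, let $\cV$ be a family of functions $\F_q^M\to\F_q$ that contains all polynomials of degree at most $g$. Then, with $k=\lfloor\sigma\rfloor$,
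\begin{equation}\label{eq:poly}
\lim_{M\to\infty}D_N(\sigma M)=
\begin{cases}
\infty,&\sigma<2,\\[1mm]
1+\dfrac{2k-\sigma}{k(k-1)},&\sigma\ge2.
\end{cases}
\end{equation}
For $\sigma\ge2$ the limit is attained by uncoded storage.
\end{theorem}

\begin{theorem}\label{thm:sym}
Let $\cV$ be a symmetric family of linear functions with layers $(M_i,P_i)$. For $\lambda>0$ put
\[
\rho_i=\min\Big\{1,\sqrt{\lambda P_i/(M_i-P_i)}\Big\},
\]
with $\rho_i=1$ if $P_i=M_i$, and let
\[
S_\lambda=\sum_i\Big(M_i-P_i+\frac{P_i}{\rho_i}\Big),\qquad
D_\lambda=\sum_i\big(P_i+\rho_i(M_i-P_i)\big).
\]
Then $D_N(S_\lambda)\ge D_\lambda$ for every $N$, and $D_N(S_\lambda)\to D_\lambda$ as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:mds}
Let $\cV$ consist of all $P\times M$ matrices of rank $P$, where $1\le P<M$. For every $N$, every achievable rate satisfies
\begin{equation}\label{eq:mds}
R\le1-\Big(1-\frac PM\Big)R_c.
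\end{equation}
Equality is achievable whenever $0<R_c\le1$ and $NR_c(1-P/M)$ is an integer. If $R_c=K/N$ for an integer $K$ with $M\mid KP$, it is achievable with jointly encoded $(N,K)$ MDS storage.
\end{theorem}

\begin{remark}
The finite part of \eqref{eq:poly} joins the points $(k,k/(k-1))$ by straight lines. For $1/2<K/N<1$, linear combinations can be retrieved at a rate above $1-K/N$ for every $M$ \cite{OK}. For the polynomials of Theorem~\ref{thm:poly}, the rate at the same storage cost tends to zero whichever linear code is used.
\end{remark}

\begin{remark}
As $\lambda$ varies, $S_\lambda$ takes every value in $[M,\infty)$, so Theorem~\ref{thm:sym} gives the whole tradeoff. Where all $\rho_i<1$, it reads
\[
(D-P)(S-M+P)=\Big(\sum_i\sqrt{P_i(M_i-P_i)}\Big)^2.
\]
For example, a user may want one linear combination from each of two tables, which hold $M_1$ and $M_2$ messages with $2\le M_1<M_2$. The layers are then $(M_1,1)$ and $(M_2,1)$.
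\end{remark}

\begin{remark}
For $P=1$ and $0<R_c<1$, the right side of \eqref{eq:mds} exceeds \eqref{eq:OK}, since their ratio is $1-R_c^M+\frac1M\sum_{j=1}^MR_c^j>1$. The gain over $1-R_c$ is $R_c/M$, whereas in \eqref{eq:OK} it is exponentially small in $M$.
\end{remark}

\begin{remark}
At integer $\sigma\ge2$, formula \eqref{eq:poly} holds for every $g\ge1$, by \eqref{eq:mds} and the scheme of Section~\ref{sec:unc}. We do not settle the other overheads for $2\le g<\min\{N,13\}$, nor general linear families without symmetry. Nonlinear storage codes, which can help in PIR \cite{TSC}, are also outside our results.
\end{remark}

\section{Achievable Schemes}

\subsection{Uncoded storage for Theorem~\ref{thm:poly}}\label{sec:unc}
This scheme is standard (cf.\ \cite{CGKS,Karpuk}). Store a group of $k-1$ records $w_1,\dots,w_{k-1}$ on $k$ databases. The user draws independent uniform functions $\psi_1,\dots,\psi_{k-1}:\F_q^M\to\F_q$. The last database is asked for $\sum_t\psi_t(w_t)$. Database $i<k$ is asked for the same sum with $\psi_i$ replaced by $\psi_i+\nu$. Each query is uniform, and differences of answers give all $\nu(w_i)$. The overhead is $k$ and the download cost is $k/(k-1)$. Dividing the records between the values $k$ and $k+1$ gives \eqref{eq:poly}.

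\subsection{Storage code for linear functions}
Let $\cV$ be any family of $P\times M$ matrices of rank $P$ over $\F_q$. Let $J$ be an integer with $1\le J\le N(1-P/M)$. We will achieve
\begin{equation}\label{eq:point}
S=\frac{N(M-P)}{J},\qquad D=\frac{NP}{N-J}.
\end{equation}
Fix a multiple $\tilde L\ge N$ of $J(N-J)$ and put
\[
d=\frac{(M-P)\tilde L}{J},\qquad s=\frac{P\tilde L}{N-J}\le d.
\]
Let $\F$ be a large extension of $\F_q$ and $L=[\F:\F_q]\tilde L$. Group the records into vectors $w_1,\dots,w_{\tilde L}\in\F^M$, so that the user wants $(\nu w_t)_t$. Choose distinct points $\alpha_{1:N},\beta_{1:\tilde L}$ in $\F$.

Write $P\tilde L=e_1+\dots+e_d$ with nonnegative integers that differ by at most one. Since $s\le d$, we have $J+e_k\le N$. Define
\[
\mathcal F=\bigoplus_{k=1}^d\F[x]_{<J+e_k},\qquad \cT=\bigoplus_{k=1}^d\F[x]_{<e_k},
\]
where the subscript bounds the degree. These spaces have dimensions $M\tilde L$ and $P\tilde L$. In Section~\ref{sec:correct} we choose matrices $U_t\in\F^{M\times d}$ such that exactly one $f\in\mathcal F$ satisfies
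\begin{equation}\label{eq:enc}
U_tf(\beta_t)=w_t,\qquad t\in[1:\tilde L].
\end{equation}
Database $n$ stores $f(\alpha_n)\in\F^d$. Together the databases determine $f$. If $K=JM/(M-P)$ is an integer, then $\mathcal F=\F[x]_{<K}^d$ and the storage is an $(N,K)$ MDS code.

\subsection{Query generation and privacy}
For a tuple $B=(B_t)_t$ of $P\times d$ matrices, put $E_B(f)=(B_tf(\beta_t))_t$. Call $B$ \emph{regular} if $E_B$ is bijective on $\cT$. Call a $d\times d$ polynomial matrix $\Pi$ \emph{monic} if its $k$th column lies in $x^{e_k}\mathbf 1_k+\cT$ for every $k$, where $\mathbf 1_k$ is the $k$th unit vector. Equivalently, its $k$th row is $x^{e_k}\mathbf 1_k^T$ plus terms of degree below $e_k$. In that case $\det\Pi$ is monic of degree $P\tilde L$, and long division gives
\begin{equation}\label{eq:div}
\F[x]^d=\Pi\,\F[x]^d\oplus\cT,\qquad \mathcal F=\Pi\,\F[x]^d_{<J}\oplus\cT.
\end{equation}
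For regular $B$ there is a unique monic $\Pi_B$ whose columns lie in the kernel of $E_B$. Each $B_t$ has rank $P$, and $B_t\Pi_B(\beta_t)=0$. Hence $\det\Pi_B=\prod_t(x-\beta_t)^P$, and every $\Pi_B(\alpha_n)$ is invertible.

To retrieve $\nu$, the user takes $B_t=\nu U_t$, which will be regular, and draws $\Psi\in\F^{s\times d}$ uniformly. The queries and answers are
\begin{equation}\label{eq:query}
Q_n=\Psi\,\Pi_B(\alpha_n)^{-1},\qquad A_n=Q_nf(\alpha_n).
\end{equation}
Each $Q_n$ is uniform whatever $\nu$ is, so the scheme is private. Its costs are $Nd/\tilde L$ and $Ns/\tilde L$, as in \eqref{eq:point}.

\subsection{Correctness}\label{sec:correct}
By \eqref{eq:div}, $f=\Pi_By+\tau$ with $\deg y<J$ and $\tau\in\cT$. The desired values are $E_B(f)=E_B(\tau)$. The answers are the image of $(\Psi y,\tau)$ under the linear map
\[
\Phi_{B,\Psi}:\F[x]^s_{<J}\times\cT\to\F^{Ns},\qquad
(h,\tau)\mapsto\big(h(\alpha_n)+\Psi\,\Pi_B(\alpha_n)^{-1}\tau(\alpha_n)\big)_n.
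\]
Both spaces have dimension $Ns$. The user can decode whenever $\Phi_{B,\Psi}$ is bijective.

We use the following \emph{dealing rule}. Suppose that integers $k_i\in[0:\tilde L]$ sum to $c\tilde L$. List each index $i$ consecutively $k_i$ times, and deal the list cyclically to $t=1,\dots,\tilde L$. Each $t$ receives $c$ indices, and index $i$ goes to $k_i$ distinct values of $t$. Let $C_t$ have as rows the unit vectors dealt to $t$. By Lagrange interpolation, $f\mapsto(C_tf(\beta_t))_t$ is bijective on $\bigoplus_i\F[x]_{<k_i}$. In particular, the determinant $\Delta_0(U)$ of \eqref{eq:enc} and the determinant $\Delta_1(B)$ of $E_B$ on $\cT$ are nonzero polynomials.

\begin{lemma}\label{lem:witness}
If $\F$ is large enough, then $\Phi_{B,\Psi}$ is bijective for some regular $B$ and some $\Psi$.
\end{lemma}
\begin{proof}
Put $\Psi'=[I_s\ \ 0]$. We first find matrices $R_t\in\F^{d\times P}$ such that (i) the tuple $(R_t^T)_t$ is regular, and (ii) the map
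\begin{equation}\label{eq:res}
(h,(c_t)_t)\mapsto\Big(h(\alpha_n)+\sum_t\frac{\Psi'R_tc_t}{\alpha_n-\beta_t}\Big)_n,\qquad c_t\in\F^P,
\end{equation}
is bijective. Condition (i) says that $\Delta_1((R_t^T)_t)\ne0$. To satisfy (ii) alone, deal $s$ indices $N-J$ times each, and let the columns of $\Psi'R_t$ be the unit vectors dealt to $t$. Each of the $s$ coordinates in \eqref{eq:res} then evaluates a rational function with at most $N-J$ distinct simple poles and a numerator of degree below $N$. If it vanishes at all $\alpha_n$, its residues and polynomial part vanish. Thus both conditions are the nonvanishing of nonzero polynomials, and over a large field they hold together.

Let $\Pi'$ be the transpose of the monic matrix of $(R_t^T)_t$, so that $\Pi'(\beta_t)R_t=0$. Since the $e_k$ differ by at most one, row $k$ of $\Pi'$ has degree at most $e_k$. Let row $k$ of $\Gamma$ be its coefficient of $x^{e_k}$. Then $\det\Gamma$ is the coefficient of $x^{P\tilde L}$ in $\det\Pi'$, which is $1$. Hence $\Pi=\Pi'\Gamma^{-1}$ is monic.

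Each $R_t$ has rank $P$, so we can choose $B_t$ of rank $P$ with $B_t\Pi(\beta_t)=0$. The map $E_B$ is onto on $\F[x]^d$ and vanishes on $\Pi\,\F[x]^d$. By \eqref{eq:div}, $B$ is regular and $\Pi_B=\Pi$. Finally,
\[
(c_t)_t\mapsto\tau=\sum_t\frac{\Pi'(x)R_tc_t}{x-\beta_t}
\]
is an injective map into $\cT$, and hence a bijection. Under this substitution and with $\Psi=\Psi'\Gamma^{-1}$, the map $\Phi_{B,\Psi}$ becomes \eqref{eq:res}.
\end{proof}

The determinant $\det\Pi_B(\alpha_n)$ does not depend on $B$. By Cramer's rule, multiplying $\det\Phi_{B,\Psi}$ by a suitable power of $\Delta_1(B)$ therefore gives a polynomial in $(B,\Psi)$. It is nonzero by Lemma~\ref{lem:witness}. Let $\Delta_2(B)$ be one of its nonzero coefficients as a polynomial in $\Psi$. The substitution $U\mapsto\nu U=(\nu U_t)_t$ is linear and onto, so
\[
\Delta_0(U)\prod_{\nu\in\cV}\Delta_1(\nu U)\,\Delta_2(\nu U)
\]
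is a nonzero polynomial. Its degree is bounded independently of $\F$, so for large $\F$ we can fix $U$ where it does not vanish. For each $\nu$, the determinant of $\Phi_{\nu U,\Psi}$ is then a nonzero polynomial in $\Psi$ of degree at most $Ns$. By the Schwartz--Zippel lemma the error probability is at most $Ns/|\F|$, which tends to zero as $\F$ grows.

This proves \eqref{eq:point}. Taking $J=NR_c(1-P/M)$ gives the achievability claims of Theorem~\ref{thm:mds}.

\subsection{Several layers}
For Theorem~\ref{thm:sym}, change the basis of the messages so that $X_i$ is spanned by the first $M_1+\dots+M_i$ coordinates. By \eqref{eq:profile}, row operations make every $\nu$ block lower triangular, with diagonal blocks of size $P_i\times M_i$ and rank $P_i$.

A layer with $\rho_i=1$ is stored once and always downloaded. It costs $M_i$ in both storage and download, and its rows and columns can then be deleted from $\nu$. For the other layers put
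\[
a_i=\frac{\rho_i(M_i-P_i)}{P_i+\rho_i(M_i-P_i)}<1-\frac{P_i}{M_i},\qquad J_i=\lceil Na_i\rceil.
\]
For large $N$ the values $J_i$ are admissible. They are nondecreasing in $i$, because $a_i/(1-a_i)=\sqrt{\lambda(M_i-P_i)/P_i}$. Encode layer $i$ as above with parameter $J_i$, for the family of $i$th diagonal blocks. Use the same $\F$, $\tilde L$ and evaluation points for all layers.

Stack the polynomials into $f=(f_i)_i$, and let $U_t$ be block diagonal. Then $E_{\nu U}$ is block lower triangular and is bijective on $\bigoplus_i\cT_i$. Its monic matrix $\Pi$ is block lower triangular, with the single-layer matrices on the diagonal. Since the $J_i$ are nondecreasing, $\Pi y\in\bigoplus_i\mathcal F_i$ whenever $\deg y_i<J_i$ for all $i$. Counting dimensions, every stored $f$ equals $\Pi y+\tau$ for such a $y$ and some $\tau\in\bigoplus_i\cT_i$.

Use \eqref{eq:query} with $\Psi$ uniform among block lower triangular matrices with blocks of size $s_i\times d_j$. Each $Q_n$ is uniform in the same set, which gives privacy. Block $i$ of $\Psi y$ has degree below $J_i$. The decoding map is therefore block triangular with the single-layer maps on its diagonal, and the error probability tends to zero. By \eqref{eq:point}, the total storage is at most $S_\lambda$ and the total download tends to $D_\lambda$ as $N\to\infty$.

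\section{Example}
Take $M=2$, $q=2$, $P=1$ and $(N,K)=(3,2)$. For these parameters, the scheme of \cite{OK} has rate $3/5$ and $L=54$. The following variant of our scheme has the optimal rate $2/3$, with $L=4$ and no decoding errors. It uses traces as in Reed--Solomon repair \cite{GW}.

Regard the messages $a,b$ as elements of $\F_{16}\supset\F_4=\{0,1,\omega,\omega^2\}$, and fix $\zeta\in\F_{16}\setminus\F_4$. Define $f(x)=f_0+f_1x$ by
\[
a=\omega^2f(\zeta),\qquad b=\omega f(\zeta+1).
\]
Then $a+b=f(\zeta+\omega)$. Each of the three demands is thus equivalent to $f(\beta)$ for some $\beta\notin\F_4$. The databases store $f(\alpha_n)$, where $(\alpha_1,\alpha_2,\alpha_3)=(0,1,\omega)$.

The user draws $\psi$ uniformly from $\F_{16}\setminus\{0\}$ and sends $Q_n=\psi/(\alpha_n+\beta)$, which is uniform on the same set. With $\mathrm{Tr}(y)=y+y^4$ and $z=\psi f(\beta)$, database $n$ returns the two bits
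\[
\mathrm{Tr}\big(Q_nf(\alpha_n)\big)=\mathrm{Tr}(\psi f_1)+\frac{z}{\alpha_n+\beta}+\frac{z^4}{\alpha_n+\beta^4}.
\]
Since $\beta\ne\beta^4$, these are three independent linear equations in $\mathrm{Tr}(\psi f_1)$, $z$ and $z^4$. The user obtains four desired bits from six downloaded bits.

\section{Outer Bound for Linear Functions}
We identify a linear function of $W$ with the space of linear forms that it determines, so that entropy equals dimension. For a subspace $B\subseteq Y_n$, put
\[
f_n(B)=I(A_n;B\mid Q_n)=\dim B-H(B\mid A_n,Q_n).
\]
By privacy, $f_n$ does not depend on $\nu$. Conditioning on $Q$ in place of $Q_n$ does not change it. By submodularity of entropy, it satisfies the hypotheses of Lemma~\ref{lem:flag}. Take one list $(\theta_j)$ that serves all $n$, with subspaces $B_n(\theta)$ and $B_{n,j}$, and put
\[
U(\theta)=\sum_nB_n(\theta),\quad U_j=\sum_nB_{n,j},\quad s_j=\sum_n(\dim B_{n,j}-\dim B_{n,j-1}).
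\]
None of these depends on $\nu$.

\subsection{Interference}
Fix $\nu$, write $Z=\widetilde W_\nu$, and let $b_j=H(U_j\mid U_{j-1},Z)$. Then $b_j\le s_j$, $\sum_jb_j=(M-P)L$ and $\sum_js_j=SL$. We claim that
\begin{equation}\label{eq:int}
I(A;U_j\mid U_{j-1},Z,Q)\ge\theta_jb_j.
\end{equation}
Add $B_{1,j},\dots,B_{N,j}$ to $U_{j-1}+Z$ one at a time. Let $C$ be the space reached just before $B=B_{n,j}$ is added. The variables $B$ and $C$ are independent given $B\cap C$. Hence
\begin{align*}
I(A;B\mid C,Q)&\ge I(A_n;B\mid C,Q)=I(A_n,C;B\mid B\cap C,Q)\\
&\ge f_n(B)-f_n(B\cap C)\ge\theta_jH(B\mid C),
\end{align*}
where the last step is \eqref{eq:slope}. Summing over $n$ proves \eqref{eq:int}.

Let $\delta=o(L)$ bound \eqref{eq:fano} for all $\nu$. For each $k\ge0$, the equality case of \eqref{eq:slope} and then \eqref{eq:int} give
\begin{equation}\label{eq:cut}
\sum_{j>k}\theta_js_j=\sum_nH(A_n\mid B_{n,k},Q_n)\ge H(A\mid U_k,Q)\ge H(Z\mid U_k)-\delta+\sum_{j>k}\theta_jb_j.
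\end{equation}

\subsection{Download and storage}
For $k=0$, inequality \eqref{eq:cut} becomes
\begin{equation}\label{eq:D}
(D-P)L+\delta\ge\sum_j\theta_jb_j=\int_0^1H(U(\theta)\mid Z)\,d\theta.
\end{equation}
For general $k$, it says that for every $\theta>0$
\[
H(Z\mid U(\theta))\le\delta+\sum_{j:\,\theta_j<\theta}\theta_j(s_j-b_j).
\]
Multiply by $\theta^{-2}$ and integrate over $[\epsilon,\infty)$, where $0<\epsilon<1$. The right side contributes at most $\delta/\epsilon+(S-M+P)L$. On the left side, the range $\theta>1$ contributes $PL$. Thus
\begin{equation}\label{eq:S}
(S-M)L+\delta/\epsilon\ge\int_\epsilon^1\theta^{-2}H(Z\mid U(\theta))\,d\theta.
\end{equation}

Next let $U$ be any space of linear forms in $W$. Take the forms in $U$ that involve only the first $t$ records, and let $U^{(t)}\subseteq\F_q^M$ be the space of their coefficient vectors at record $t$. Then $\dim U=\sum_t\dim U^{(t)}$ and $\dim(U\cap\widetilde W_\nu)\le\sum_t\dim(U^{(t)}\cap\Lambda_\nu)$. For $\mu>0$, applying \eqref{eq:phi} with $\theta=1/(1+\mu)$ gives
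\begin{align}
\frac1{|\cV|}\sum_\nu\big(H(U\mid\widetilde W_\nu)+\mu H(\widetilde W_\nu\mid U)\big)
&\ge\sum_t\big(\mu P+\dim U^{(t)}-(1+\mu)\phi(U^{(t)})\big)\nonumber\\
&\ge L\sum_i\min\{M_i-P_i,\mu P_i\}.\label{eq:single}
\end{align}
Add \eqref{eq:D} to $\lambda$ times \eqref{eq:S}, average over $\nu$, and use \eqref{eq:single} with $\mu=\lambda/\theta^2$. Letting $L\to\infty$ and then $\epsilon\to0$, we obtain
\[
D+\lambda S\ge P+\lambda M+\sum_i\int_0^1\min\Big\{M_i-P_i,\frac{\lambda P_i}{\theta^2}\Big\}d\theta=D_\lambda+\lambda S_\lambda.
\]
Here the $i$th integral equals $\rho_i(M_i-P_i)+\lambda P_i(1/\rho_i-1)$. This completes the proof of Theorem~\ref{thm:sym}.

The family in Theorem~\ref{thm:mds} is invariant under $\mathrm{GL}_M(\F_q)$, so its only layer is $(M,P)$. Eliminating $\rho_1$ gives $D\ge PS/(S-M+P)$, which is \eqref{eq:mds}.\hfill$\square$

\section{Outer Bound for Polynomial Functions}
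Put $b=\min\{N-1,12\}$, so that $g\ge b+1$. For a record $t$ and a set $I$ of databases we use the following terms.
\begin{itemize}
\item $I$ \emph{knows} $t$ if $H(W[t]\mid Y_I)\le\sqrt M$. Otherwise $I$ is \emph{ignorant} of $t$.
\item Database $n$ is a \emph{holder} of $t$ if $\{n\}$ knows $t$.
\item $I$ is \emph{blind} to $t$ if it is a union of $b$ ignorant sets, some of which may be empty.
\end{itemize}
Subsets of ignorant sets are ignorant, and subsets of blind sets are blind. Let $u(I)$ be the fraction of records to which $I$ is blind.

We first show that short answers from a blind set reveal almost nothing about the values of suitable polynomials. We then turn this into a bound on the download. Finally we show that making sets non-blind by coding costs at least as much as adding holders.

\subsection{Answers of blind sets}
For functions $T,Z$ of $W$ and $\epsilon>0$, define
\[
H_I^\epsilon(T\mid Z)=\min_G\Big\{H(T\mid Z,G)+\epsilon\sum_{n\in I}H(G_n)\Big\},
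\]
where $G=(G_n)_{n\in I}$ and each $G_n$ is a function of $Y_n$. Concatenating minimizers shows that
\begin{equation}\label{eq:sub}
H_I^\epsilon(T,T'\mid Z)\le H_I^\epsilon(T\mid Z)+H_I^\epsilon(T'\mid T,Z)\le H_I^\epsilon(T\mid Z)+H_I^\epsilon(T'\mid Z).
\end{equation}

\begin{lemma}\label{lem:grid}
Fix $m$ and $\epsilon>0$, and let $M$ be large in terms of $q,N,m,\epsilon$. For every $L$ and every linear storage code, there are polynomials $\nu_1,\dots,\nu_m$ of degree at most $b+1$ such that $Z_j=\widetilde W_{\nu_j}$ satisfy
\[
H_I^\epsilon(Z_{1:m})\ge(m\,u(I)-1)L\quad\text{for all }I\subseteq[1:N].
\]
\end{lemma}
\begin{proof}
Fix an integer $\ell\ge b^N/\epsilon$. For each $I$, assign to every record to which $I$ is blind one partition $I=I_1\cup\dots\cup I_b$ into ignorant sets. This divides these records into at most $b^N$ classes. Consider one class $\cL$ and its partition.

For $i\in[1:b]$ and $c\in[1:\ell]$, draw $h_{i,c}$ uniformly from the kernel of $W\mapsto Y_{I_i}$. Draw $X\in\F_q^{M\times L}$ uniformly, with all draws independent. For $\omega\in[1:\ell]^b$ put
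\[
W^\omega=X+h_{1,\omega_1}+\dots+h_{b,\omega_b}.
\]
Each $W^\omega$ is uniform. For fixed polynomials, define
\[
\Delta=\sum_{t\in\cL}\Big(m\ell^b-H\big((\nu_j(W^\omega[t]))_{j,\omega}\,\big|\,h\big)\Big)\ge0.
\]

We claim that $\E\Delta=o(1)L$ as $M\to\infty$, uniformly in $L$ and the code, when the $\nu_j$ are independent uniform polynomials of degree at most $b+1$. Let $t\in\cL$. The column $h_{i,c}[t]$ is uniform in a space of dimension $H(W[t]\mid Y_{I_i})>\sqrt M$. So these $b\ell$ columns are linearly independent, except with probability at most $b\ell q^{b\ell-\sqrt M}$.

Fix such columns, and let $x,x'$ be independent copies of $X[t]$. Except with probability $q^{b\ell-M}$, the vector $x'-x$ lies outside their span. There are then affine functions $y_0,y_{i,c}$ that vanish at $x$ and whose linear parts are dual to $x'-x$ and the $h_{i,c}[t]$. The polynomials
\[
(1-y_0)\prod_iy_{i,\omega_i}\qquad\text{and}\qquad y_0\prod_iy_{i,\omega_i}
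\]
have degree at most $b+1$. On the two grids based at $x$ and $x'$, they are the indicators of the $2\ell^b$ points. The values of the $\nu_j$ at these points are therefore independent and uniform. Hence the collision probability of $(\nu_j(W^\omega[t]))_{j,\omega}$ has mean at most $q^{-m\ell^b}+q^{b\ell-M}$. Entropy is at least the negative logarithm of the collision probability, so Jensen's inequality proves the claim. For large $M$ we can thus fix $\nu_{1:m}$ so that the sum of $\Delta$ over all $I$ and all classes is at most $L$.

Now take any $G$, and let $Z_\cL$ be the part of $Z_{1:m}$ on the records in $\cL$. A superscript $\omega$ denotes evaluation at $W^\omega$. For $n\in I_i$, the value $G_n^\omega$ does not depend on $\omega_i$. The columns of $X$ are independent, and $(h,X_{\cL^c})$ determines every $W^\omega_{\cL^c}$. Hence
\begin{align*}
m\ell^b|\cL|-\Delta&=H\big((Z_\cL^\omega)_\omega\mid h,X_{\cL^c}\big)
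\le H\big((G^\omega)_\omega\big)+\sum_\omega H(Z^\omega_\cL\mid G^\omega,W^\omega_{\cL^c})\\
&\le\ell^{b-1}\sum_{n\in I}H(G_n)+\ell^bH(Z_\cL\mid G,W_{\cL^c}).
\end{align*}
Divide by $\ell^b$ and sum over the classes of $I$. By the chain rule, the last entropies sum to at most $H(Z_{1:m}\mid G)$. Since $b^N/\ell\le\epsilon$, the lemma follows.
\end{proof}

\subsection{Download}
Suppose that $D^*=\liminf_{M}D_N(\sigma M)$ is finite. Put $\epsilon_j=(N+1)^{-j}$. For each $m$, choose $M\ge m$ large enough for Lemma~\ref{lem:grid} with $\epsilon=\epsilon_{m+1}$, together with a scheme satisfying
\[
S\le(\sigma+1/m)M,\qquad D\le D^*+1/m,\qquad H(\widetilde W_\nu\mid A,Q)\le L/m\ \text{ for all }\nu.
\]
Let $Z_{1:m}$ be given by the lemma. Once the value of $Q_n$ is fixed, $A_n$ is a function of $Y_n$. For $i\in[0:N-1]$ and $j\in[1:m+1]$, define
\[
d_{j,i}=\frac1L\,\E\,H_I^{\epsilon_j}(A_n\mid Z_{1:j-1}).
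\]
The mean is over a uniform set $I$ of size $i$, a uniform $n\notin I$, and the value of $Q_n$. By privacy, $d_{j,i}$ does not depend on the demand. Also $0\le d_{j,i}\le D/N$.

Fix an order $n_1,\dots,n_N$ of the databases, with prefixes $I_i=\{n_1,\dots,n_i\}$. Fix the values of the queries for the demand $\nu_j$, and put $a=\sum_nH(A_n)$. By \eqref{eq:sub}, and by appending $A_n$ to $G_n$ for $n\in I_i$,
\[
\sum_{n\notin I_i}H_{I_i}^{\epsilon_j}(A_n\mid Z_{1:j-1})\ge H_{I_i}^{\epsilon_j}(A\mid Z_{1:j-1})-\epsilon_ja.
\]
Let $G$ attain the minimum on the right. The chain rule gives
\[
H(A\mid Z_{1:j-1},G)\ge H(Z_j\mid Z_{1:j-1},G)-H(Z_j\mid A)+\sum_{p=i}^{N-1}H(A_{n_{p+1}}\mid Z_{1:j},G,A_{I_p\setminus I_i}).
\]
At most $N+1$ terms on the right involve $G$. Give each of them a share $\epsilon_{j+1}\sum_nH(G_n)$ of the penalty $\epsilon_j\sum_nH(G_n)$. The pair $(G,A_{I_p\setminus I_i})$ is admissible for $I_p$, at an extra penalty of at most $\epsilon_{j+1}a$. Therefore
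\begin{align*}
\sum_{n\notin I_i}H_{I_i}^{\epsilon_j}(A_n\mid Z_{1:j-1})\ge{}&H_{I_i}^{\epsilon_{j+1}}(Z_j\mid Z_{1:j-1})+\sum_{p=i}^{N-1}H_{I_p}^{\epsilon_{j+1}}(A_{n_{p+1}}\mid Z_{1:j})\\
&-H(Z_j\mid A)-2\epsilon_ja.
\end{align*}
Average this over the queries, the order and $j\in[1:m]$. By \eqref{eq:sub} and Lemma~\ref{lem:grid}, the first terms on the right sum over $j$ to at least $(m\,u(I_i)-1)L$. Write $d_i=\frac1m\sum_{j=1}^md_{j,i}$, and let $u_i$ be the mean of $u(I)$ over the sets of size $i$. Shifting $j$ by one changes $d_i$ by $O(1/m)$, and $\sum_j\epsilon_j\le1$. We obtain
\begin{equation}\label{eq:rec}
(N-i)d_i\ge u_i+\sum_{p=i}^{N-1}d_p-O(1/m),
\end{equation}
where the constant depends only on $N$ and $D^*$.

The \emph{type} of a record is the family of sets that know it. There are finitely many types. Let $m\to\infty$ along a subsequence on which the $d_i$ and the frequencies of all types converge. From now on all quantities refer to this limit, and we consider only types of positive limiting frequency.

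For $i=N-1$, inequality \eqref{eq:rec} gives $u_{N-1}=0$. That is,
\begin{equation}\label{eq:noblind}
\text{no set of $N-1$ databases is blind to any type.}
\end{equation}
For $i\le N-2$, with $T_i=\sum_{p\ge i}d_p$, it gives
\[
\frac{T_i}{N-i}\ge\frac{u_i}{(N-i)(N-i-1)}+\frac{T_{i+1}}{N-i-1}.
\]
Also $D^*\ge Nd_0\ge1+T_0$. Take a random type and an independent uniform order, and let $\kappa\le N-1$ be the length of the first prefix that is not blind. Since $\Pr(\kappa>i)=u_i$,
\[
D^*\ge1+\sum_{i=0}^{N-2}\frac{Nu_i}{(N-i)(N-i-1)}=\E\frac N{N-\kappa}.
\]
We generate the order by letting the databases arrive at independent exponential times of rate $1$. The $i$th arrival time $\xi_i$ is independent of the order, and $\E e^{\xi_i}=\prod_{p<i}\frac{N-p}{N-p-1}=\frac N{N-i}$ for $i<N$. If $\xi$ is the first time at which the arrived set is not blind, then
\begin{equation}\label{eq:clock}
D^*\ge\E e^{\xi}.
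\end{equation}

\subsection{Storage}
For a given type, let $c$ be the number of holders. Let $\tau\in(0,\infty]$ be the first time at which the arrived non-holders know the record, and let $w(s)=\Pr(\tau\le s)$ for that type. We claim that
\begin{equation}\label{eq:store}
\E\big[e^{-cs}w(s)\big]\le(1-e^{-s})(\sigma-\E c)\qquad\text{for all }s>0.
\end{equation}
In one of the chosen schemes, let $\mathcal H_n$ be the set of records held by $n$. For a set $I$, put $\mathcal H=\bigcup_{n\in I}\mathcal H_n$, and let $\mathcal C$ be the set of records outside $\mathcal H$ that $I$ knows. With $M'=M-\sqrt M$,
\[
M'|\mathcal C|\le I(W_{\mathcal C};Y_I\mid W_{\mathcal H})\le\sum_{n\in I}H(Y_n\mid W_{\mathcal H_n})\le\sum_{n\in I}\big(H(Y_n)-M'|\mathcal H_n|\big).
\]
Let $I$ be the set arrived by time $s$. Each database belongs to it with probability $1-e^{-s}$, and a record belongs to $\mathcal C$ with probability $e^{-cs}w(s)$. Taking means, dividing by $M'L$ and passing to the limit proves \eqref{eq:store}. In particular, $\E c\le\sigma$.

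\subsection{Proof of Theorem~\ref{thm:poly}}
It remains to show that $\sigma\ge2$, and that for every integer $k\ge2$
\begin{equation}\label{eq:goal}
D^*-1+\lambda\sigma\ge2k\lambda,\qquad\lambda=\frac1{k(k-1)}.
\end{equation}
For integers $c\ge2$ we have
\begin{equation}\label{eq:integer}
\frac1{c-1}+\lambda c-2k\lambda=\frac{\lambda(c-k)(c-k-1)}{c-1}\ge0.
\end{equation}

\textit{1) The case $b=N-1$:} Every set of at most $N-1$ non-holders is blind, so $c\ge2$ by \eqref{eq:noblind}. Hence $\sigma\ge2$, and $\xi$ is the arrival time of the first holder. By \eqref{eq:clock}, $D^*\ge\E[c/(c-1)]$. Now \eqref{eq:integer} and $\E c\le\sigma$ give \eqref{eq:goal}.

\textit{2) Splitting the arrivals when $b=12$:} Fix a type. Put $\vartheta_0=0$, and let $\vartheta_i$ be the first time at which the non-holders that arrive after $\vartheta_{i-1}$ know the record, with $\vartheta_i=\infty$ if there is no such time. At any time before $\vartheta_i$, the arrived non-holders form a union of $2i-1$ ignorant sets. These are the arrivals in the $i$ open intervals between the $\vartheta$'s and the single arrivals at $\vartheta_1,\dots,\vartheta_{i-1}$.

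Given the history up to a finite $\vartheta_{i-1}$, the remaining non-holders have fresh exponential arrival times. They form a subset of all non-holders, so $\vartheta_i-\vartheta_{i-1}$ stochastically dominates $\tau$. Thus $\vartheta_i$ stochastically dominates a sum of $i$ independent copies of $\tau$.

\textit{3) The threshold $\sigma\ge2$:} Let $s=\ln(4/3)$, so that each database has arrived by time $s$ with probability $1/4$. The arrived non-holders fail to be a union of three ignorant sets with probability at most $\Pr(\vartheta_2\le s)\le w(s)^2$.

Suppose that $c\le1$. By \eqref{eq:noblind}, the set of all non-holders is not a union of twelve ignorant sets. Color its members independently and uniformly with four colors. Then some color class is not a union of three ignorant sets, so $4w(s)^2\ge1$ and $w(s)\ge1/2$. It follows that $c+4(3/4)^cw(s)\ge2$, and this also holds trivially when $c\ge2$. By \eqref{eq:store},
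\[
\sigma\ge\E\big[c+4(3/4)^cw(s)\big]\ge2.
\]

\textit{4) The bound \eqref{eq:goal}:} Put $\gamma=2k-1$. For each type, define $\mu\in[0,\infty]$ by $e^{-(c+\gamma)\mu}=\E e^{-(c+\gamma)\tau}$, where the mean is over the arrival times. Multiply \eqref{eq:store} by $\gamma(\gamma+1)e^{-\gamma s}$ and integrate over $s>0$. This gives
\begin{equation}\label{eq:lap}
\sigma\ge\E\Big[c+\frac{\gamma(\gamma+1)}{c+\gamma}e^{-(c+\gamma)\mu}\Big].
\end{equation}
Fix a type, and let $\Sigma$ be a sum of six independent copies of $\tau$. Before $\vartheta_6$ and before the first holder arrives, the arrived set is blind. So $\Pr(\xi>s)\ge e^{-cs}\Pr(\Sigma>s)$, and for this type
\begin{equation}\label{eq:jensen}
\E e^\xi-1\ge\E\int_0^\Sigma e^{(1-c)s}ds\ge\int_0^{6\mu}e^{(1-c)s}ds.
\end{equation}
The last step is Jensen's inequality in the variable $y=e^{-(c+\gamma)\Sigma}$, whose mean is $e^{-6(c+\gamma)\mu}$. Indeed, the derivative of the integral with respect to $y$ is $-y^{-(\gamma+1)/(c+\gamma)}/(c+\gamma)$, which is increasing.

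By \eqref{eq:clock}, \eqref{eq:lap} and \eqref{eq:jensen}, it suffices to show that
\[
F(\mu)=\int_0^{6\mu}e^{(1-c)s}ds+\lambda c+\frac{\lambda\gamma(\gamma+1)}{c+\gamma}e^{-(c+\gamma)\mu}\ge2k\lambda
\]
for all integers $c\ge0$ and all $\mu\in[0,\infty]$. We have
\[
F'(\mu)=6e^{6(1-c)\mu}-\lambda\gamma(\gamma+1)e^{-(c+\gamma)\mu},\qquad
\lambda\gamma(\gamma+1)=\frac{2(2k-1)}{k-1}\le6.
\]
Thus $F'(0)\ge0$. The ratio of the two exponentials is monotone, so $F'$ can change sign only from positive to negative. Hence $F(\mu)\ge\min\{F(0),F(\infty)\}$. At the first endpoint,
\[
F(0)=\lambda\Big(2k+\frac{c(c-1)}{c+\gamma}\Big)\ge2k\lambda.
\]
At the second, $F(\infty)=\infty$ if $c\le1$. If $c\ge2$, then $F(\infty)=1/(c-1)+\lambda c\ge2k\lambda$ by \eqref{eq:integer}. This proves \eqref{eq:goal}. Together with Section~\ref{sec:unc}, it proves Theorem~\ref{thm:poly}.\hfill$\square$

\end{document}
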